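# A Critical Density of Controllable Followers for Leading Cruise Control in Mixed Traffic Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Leading Cruise Control (LCC), one connected and autonomous vehicle (CAV) can generically steer the linearized state of any number $n$ of human-driven followers. This rank property does not limit the deviations that the traffic undergoes on the way. We ask to which sets of identical followers a freely driving CAV can assign arbitrary velocities at one instant. The maneuver may take any time, but until that instant the CAV's acceleration and all spacing and velocity errors must stay within a multiple of the target size that is independent of $n$. For linearized string unstable drivers, these are exactly the sets whose upper uniform density is below an explicit constant $D^*$. This constant is the number of unstable modes per vehicle on a long ring road without a CAV, and targeting a larger fraction of the followers forces deviations exponential in $n$. For linearized strictly string stable drivers, they are exactly the sets whose indexes have uniformly separated square roots. For smooth nonlinear string unstable drivers and small targets, the critical density is again $D^*$.

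## I. Introduction

Connected and autonomous vehicles (CAVs) can serve as moving actuators in traffic that consists mostly of human-driven vehicles (HDVs). On a ring road, a single CAV can stabilize the whole flow [1], [2]. For an open road, Wang, Zheng, Chen, Xu and Li introduced Leading Cruise Control (LCC) [3]. They proved that, under a generic condition on the drivers, the linearized state of all $n$ HDVs behind the CAV is controllable.

Later work examined how far this authority goes. The extended version [4] adds observability and compares the control energy at different system sizes. Molnar *et al.* [5] showed that string stability cannot be kept at arbitrarily small penetration rates when the drivers are string unstable, and Zhao *et al.* [6] added safety constraints to LCC. To our knowledge, it has remained unknown which followers the CAV can control if the traffic must stay near equilibrium during the maneuver. This requirement is natural, since it excludes collisions and keeps the linearization meaningful.

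Related questions arise in complex networks. The worst-case energy for controlling a stable symmetric network from one node grows exponentially with its size [7], whereas strongly directed networks can be much easier to control [8]. Restricting control to a set of target nodes [9] can reduce the energy greatly [10]. These results measure the input and leave the intermediate states free. Moreover, the bounds in [7] require a diagonalizable system matrix, which controllable LCC systems with $n\ge2$ do not have.

In this paper, we call a set of followers *uniformly controllable* if their velocities at one instant can be assigned with deviations bounded independently of $n$. We consider identical drivers with the usual coefficients $\alpha_1,\alpha_2,\alpha_3$, and put

$$
\Delta=2\alpha_1+\alpha_3^2-\alpha_2^2,\qquad D^*=\frac2\pi\arctan\frac{\sqrt{\max(\Delta,0)}}{\alpha_2+\alpha_3}. \tag{1}
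$$

The drivers are string unstable exactly when $\Delta>0$. Our contributions are as follows, where the first three concern the linearized model.

- We prove that assigning velocities to any $(D^*+\delta)n$ followers, with $\delta>0$ fixed, forces exponentially large deviations in the worst case. This holds for every input and every duration.
- For $\Delta>0$, we prove that a set is uniformly controllable if and only if its upper uniform density is less than $D^*$. One CAV can thus control a positive fraction of an arbitrarily long string.
- For $\Delta<0$, we prove that a set is uniformly controllable if and only if the square roots of its indexes are uniformly separated. The attainable size is then of order $\sqrt n$.
- For twice continuously differentiable nonlinear models with $\Delta>0$ and small targets, we prove that the supremum of the attainable densities is still $D^*$.

In the marginal case $\Delta=0$, the lower bound applies, but we do not give a characterization.

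Our main tool is Beurling's interpolation theorem [11], together with his method of weak limits of translates. Band-limited functions and unstable manifolds were used by Collet and Eckmann [12] to count degrees of freedom per unit length in an uncontrolled extended system.

Section II presents the model and preliminary lemmas. Section III treats the linearized system, and Section IV treats the nonlinear system and a case study. Section V concludes the paper.

## II. Theoretical Modeling Framework

In this section, we first recall the free-driving LCC system of [3]. We then define uniform controllability and describe the modes of the corresponding ring road.

Throughout, $j=\sqrt{-1}$ and $\|\cdot\|$ is the supremum norm. The letters $K$ and $c$ denote positive constants that do not depend on $n$, time or vehicle indexes, and that may change from line to line.

### A. Longitudinal Dynamics

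The CAV has index $0$, and the HDVs behind it have indexes $1,\dots,n$. Let $s_i$ and $v_i$ be the deviations of spacing and velocity from an equilibrium $(s^*,v^*)$. The dynamics are

$$
\dot v_0=u,\qquad \dot s_i=v_{i-1}-v_i,\qquad \dot v_i=F(s^*+s_i,\dot s_i,v^*+v_i), \tag{2}
$$

where $F(s^*,0,v^*)=0$. With $x_i=(s_i,v_i)^T$, the linearization is

$$
\dot v_0=u,\qquad \dot x_i=P_1x_i+P_2x_{i-1},\qquad
P_1=\begin{bmatrix}0&-1\\ \alpha_1&-\alpha_2\end{bmatrix},\quad
P_2=\begin{bmatrix}0&1\\0&\alpha_3\end{bmatrix}. \tag{3}
$$

As in [3], we assume $\alpha_1>0$ and $\alpha_2>\alpha_3>0$. Hence $P_1$ is Hurwitz. Note that $P_2x_0$ involves only $v_0$.

The transfer function from $v_{i-1}$ to $v_i$ is $G=\varphi/\gamma$, where $\varphi(s)=\alpha_3s+\alpha_1$ and $\gamma(s)=s^2+\alpha_2s+\alpha_1$. We have

$$
|\gamma(j\omega)|^2-|\varphi(j\omega)|^2=\omega^2(\omega^2-\Delta). \tag{4}
$$

Accordingly, we call the drivers *string unstable* if $\Delta>0$ and *strictly string stable* if $\Delta<0$.

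### B. Uniform Controllability

A *maneuver* is a solution on $(-\infty,0]$, with bounded measurable input, that stays at equilibrium until some finite time. Its *excursion* is

$$
\|x\|_n=\operatorname*{ess\,sup}_{t\le0}\ \max\{|u(t)|,\ |v_0(t)|,\ |s_i(t)|,\ |v_i(t)| : 1\le i\le n\}.
$$

For $\Lambda\subseteq\{1,2,\dots\}$, write $\Lambda_n=\Lambda\cap[1,n]$. A maneuver *reaches* $y\in\mathbb R^{\Lambda_n}$ if $v_i(0)=y_i$ for all $i\in\Lambda_n$.

**Definition 1 (Uniform controllability).** The set $\Lambda$ is uniformly controllable if there are $C,\varepsilon_0>0$ such that, for every $n$, every $y\in\mathbb R^{\Lambda_n}$ with $\|y\|\le\varepsilon_0$ is reached by a maneuver with $\|x\|_n\le C\|y\|$.

If $C\|y\|$ is smaller than $s^*$, $v^*$ and the CAV's acceleration limit, such a maneuver involves no collision, reversing or saturation of the input. For the linear system (3), Definition 1 says that the cost

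$$
C_n(\Lambda)=\sup_{\|y\|\le1}\ \inf\{\|x\|_n : x\text{ is a maneuver that reaches }y\}
$$

is bounded in $n$.

It is convenient to pass to infinitely many followers. Let $\mathcal B$ be the Banach space of solutions of (3) on $(-\infty,0]$ with $n=\infty$ and finite excursion, normed by the excursion. These solutions need not start at equilibrium.

**Lemma 1.** The following statements hold for (3).

1. If $\sum_{i\ge1}|a_i|<\infty$ and $\sum_i a_iv_i(0)=0$ for every $x\in\mathcal B$, then $a=0$.
2. The set $\Lambda$ is uniformly controllable if and only if the map $E:\mathcal B\to\ell^\infty(\Lambda)$, $Ex=(v_i(0))_{i\in\Lambda}$, is onto. In this case there is $C$ such that every $y$ has a preimage of norm at most $C\|y\|$.

*Proof.* For $\sigma>0$, we have $0<G(\sigma)<1$, and $G(\sigma)$ takes every value in $(0,1)$. The functions $v_i=G(\sigma)^ie^{\sigma t}$ and $s_i=(v_{i-1}-v_i)/\sigma$ form an element of $\mathcal B$. The assumption of statement 1 thus gives $\sum a_iz^i=0$ on $(0,1)$, so $a=0$.

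Suppose that $\Lambda$ is uniformly controllable, and let $y\in\ell^\infty(\Lambda)$. The maneuvers that reach its restrictions to $\Lambda_n$ can be taken uniformly bounded and uniformly Lipschitz. The Arzelà–Ascoli theorem and a diagonal argument give a limit $x\in\mathcal B$ with $Ex=y$.

For the converse, fix $n$ and $x\in\mathcal B$. Let $\rho_T(t)=\max(0,1+t/T)$, and consider the maneuver with CAV velocity $\rho_Tv_0$. Its follower state differs from $\rho_Tx$ by the response of a fixed Hurwitz system to the forcing $-\dot\rho_Tx$. This difference is $O(1/T)$ uniformly in time. Hence the maneuver has excursion at most $\|x\|_{\mathcal B}+O(1/T)$, and its final velocities are within $O(1/T)$ of those of $x$.

It follows that the subspace of $\mathbb R^n$ formed by the final velocities of maneuvers contains those of all $x\in\mathcal B$. By statement 1, this subspace is $\mathbb R^n$. The error $O(1/T)$ can therefore be removed by adding a maneuver of excursion $O(1/T)$. If $E$ is onto, the open mapping theorem gives the constant $C$, and letting $T\to\infty$ yields $C_n(\Lambda)\le C$. ∎

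### C. Ring-Road Modes and Band-Limited Sequences

A wave $x_i=e^{j\kappa i}\xi$ solves the HDV equations if and only if $\dot\xi=A(\kappa)\xi$, where

$$
A(\kappa)=P_1+e^{-j\kappa}P_2,\qquad \kappa\in[-\pi,\pi].
$$

Put $\kappa^*=\pi D^*$ and $U=\{\kappa:0<|\kappa|<\kappa^*\}$. The next lemma is the classical ring-road stability computation (see, *e.g.*, [1], [13]) in the form that we need.

**Lemma 2.** The matrix $A(\kappa)$ is Hurwitz for $\kappa^*<|\kappa|\le\pi$. If $\Delta>0$, its eigenvalues on $[-\kappa^*,\kappa^*]$ are distinct smooth functions $\lambda,\tilde\lambda$ with the following properties.

1. $\operatorname{Re}\tilde\lambda\le\alpha_3-\alpha_2<0$.
2. $\lambda(0)=0$, $\operatorname{Re}\lambda(\pm\kappa^*)=0$, and $\operatorname{Re}\lambda>0$ on $U$.
3. On each compact subset of $(-\kappa^*,\kappa^*)$, we have $\operatorname{Re}\lambda(\kappa)\ge c\kappa^2$.

*Proof.* The characteristic polynomial is $\lambda^2+(a_1+ja_2)\lambda+b_1+jb_2$, where

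$$
a_1=\alpha_2-\alpha_3\cos\kappa,\quad a_2=\alpha_3\sin\kappa,\quad b_1=\alpha_1(1-\cos\kappa),\quad b_2=\alpha_1\sin\kappa .
$$

By Vieta's formulas, its roots satisfy $\operatorname{Re}\lambda_1+\operatorname{Re}\lambda_2=-a_1\le\alpha_3-\alpha_2$ and

$$
\begin{aligned}
\operatorname{Re}\lambda_1\operatorname{Re}\lambda_2\,|\lambda_1+\bar\lambda_2|^2
&=a_1^2b_1+a_1a_2b_2-b_2^2\\
&=2\alpha_1\sin^2\tfrac\kappa2\left[(\alpha_2+\alpha_3)^2\sin^2\tfrac\kappa2-\Delta\cos^2\tfrac\kappa2\right].
\end{aligned}
$$

The right side is positive for $\kappa^*<|\kappa|\le\pi$, so both real parts are negative there.

If $\Delta>0$, the bracket is negative for $|\kappa|<\kappa^*$ and zero at $\pm\kappa^*$. On $[-\kappa^*,\kappa^*]$, one real part is therefore nonnegative and the other is at most $-a_1$. The roots are thus simple and smooth. At $\kappa=0$ they are $0$ and $\alpha_3-\alpha_2$. The remaining claims follow from the displayed identity. ∎

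On a ring road with $n$ HDVs, the wave numbers are the multiples of $2\pi/n$. Such a ring therefore has $D^*n+O(1)$ unstable eigenvalues.

We write $\Pi(\kappa)$ for the spectral projection belonging to $\lambda(\kappa)$. A corresponding eigenvector is

$$
r(\kappa)=\big((\lambda(\kappa)+\alpha_2-\alpha_3e^{-j\kappa})/\alpha_1,\ 1\big)^T .
$$

For a smooth $2\pi$-periodic scalar or matrix function $m$, let $\operatorname{Op}(m)$ denote convolution on $\mathbb Z$ with the kernel

$$
l\mapsto\frac1{2\pi}\int_{-\pi}^{\pi}m(\kappa)e^{j\kappa l}\,d\kappa .
$$

Then $\operatorname{Op}(m_1m_2)=\operatorname{Op}(m_1)\operatorname{Op}(m_2)$, and the norm of $\operatorname{Op}(m)$ on $\ell^\infty$ is at most $K\|m\|_{C^2}$. The symbols in our constructions satisfy $m(-\kappa)=\overline{m(\kappa)}$, so their kernels are real. A string of HDVs indexed by all of $\mathbb Z$ obeys $\dot x=Lx$, where $L=\operatorname{Op}(A)$.

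A bounded sequence $f$ has *spectrum in* a closed set $S$ if $\operatorname{Op}(\psi)f=0$ for every smooth $\psi$ whose support is disjoint from $S$. The *upper uniform density* of $\Lambda\subseteq\mathbb Z$ is

$$
D^+(\Lambda)=\lim_{l\to\infty}\ \max_{a\in\mathbb Z}\frac{|\Lambda\cap(a,a+l]|}{l}.
$$

**Lemma 3 (Beurling's interpolation theorem [11]).** Let $0<\sigma<\pi$ and $\Lambda\subseteq\mathbb Z$. Every bounded sequence on $\Lambda$ extends to a bounded sequence on $\mathbb Z$ with spectrum in $[-\sigma,\sigma]$ if and only if $D^+(\Lambda)<\sigma/\pi$.

Beurling's statement concerns entire functions of exponential type at most $\sigma$ that are bounded on $\mathbb R$. Since $\sigma<\pi$, the sampling theorem identifies them with the sequences in Lemma 3.

Finally, if $m\in C^2(\mathbb R)$ and $m,m',m''$ are integrable, two integrations by parts give

$$
\left|\int m(\omega)e^{j\omega z}d\omega\right|\le\frac{1}{1+z^2/h^2}\int\left(|m|+h^{-2}|m''|\right)d\omega \tag{5}
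$$

for all real $z$ and all $h>0$.

## III. Uniform Controllability of Linearized LCC Systems

In this section, we study system (3). We first prove a lower bound that holds for all admissible coefficients, and then characterize the uniformly controllable sets for $\Delta>0$ and for $\Delta<0$.

### A. Exponential Cost Above the Critical Density

**Theorem 1.** For every $\delta>0$, there are $c>0$ and $n_0$, depending only on $\delta,\alpha_1,\alpha_2,\alpha_3$, such that

$$
C_n(\Lambda)\ge e^{cn}
$$

whenever $n\ge n_0$ and $|\Lambda_n|\ge(D^*+\delta)n$.

*Proof.* We view the open string as a ring that is forced at one vehicle. Let $A_n$ be the block circulant matrix obtained by replacing $x_0$ with $x_n$ in (3). Then $x=(x_1,\dots,x_n)$ satisfies

$$
\dot x=A_nx+b\,(v_0-v_n),\qquad b=(1,\alpha_3,0,\dots,0)^T. \tag{6}
$$

Let $\Theta$ be the set of multiples $\kappa$ of $2\pi/n$ with $|\kappa|\le\kappa^*+\pi\delta/2$. Then $|\Theta|\le(D^*+\delta/2)n+1$. Put $d=\lfloor\delta n/4\rfloor$. The set $\Lambda\cap(d,n]$ has at least $(D^*+3\delta/4)n$ elements, which exceeds $|\Theta|$ when $n>4/\delta$. Hence there is a vector $q$ supported on this set with

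$$
\sum_i|q_i|=1,\qquad \sum_iq_ie^{j\kappa i}=0\quad(\kappa\in\Theta).
$$

Since $\Theta=-\Theta$, we may take $q$ real. Write $\ell(x)=\sum_i q_iv_i$, and consider any maneuver that reaches $y_i=\operatorname{sign}q_i$. By (6), for every $T>0$,

$$
1=\ell(x(0))=\ell\big(e^{TA_n}x(-T)\big)+\int_0^T\ell\big(e^{tA_n}b\big)\,(v_0-v_n)(-t)\,dt. \tag{7}
$$

The unitary discrete Fourier transform splits $A_n$ into the blocks $A(\kappa)$, and $\ell$ annihilates the modes with $\kappa\in\Theta$. By Lemma 2 and compactness, the other blocks satisfy $\|e^{tA(\kappa)}\|\le Ke^{-\rho t}$ for $t\ge0$, with $\rho>0$ independent of $n$. The first term in (7) is thus at most $K\sqrt n\,e^{-\rho T}\|x\|_n$ in modulus.

The vector $A_n^kb$ is supported on vehicles $1,\dots,k+1$, so $\ell(A_n^kb)=0$ for $k<d$. The number $a=2+\alpha_1+\alpha_2+\alpha_3$ bounds both $\|b\|$ and the induced norm of $A_n$. Therefore

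$$
|\ell(e^{tA_n}b)|\le a\sum_{k\ge d}\frac{(at)^k}{k!}\le a\,e^{eat-d}.
$$

Choosing $T=d/(2ea)$ in (7) gives

$$
1\le\left(K\sqrt n\,e^{-\rho d/(2ea)}+d\,e^{-d/2}\right)\|x\|_n .
$$

Since $d=\lfloor\delta n/4\rfloor$, this completes the proof of Theorem 1. ∎

**Remark 1.** The proof uses only the equations of the followers and the bound on the states. Theorem 1 therefore also applies when the CAV follows other vehicles, and when its acceleration is unrestricted.

### B. String Unstable Drivers

We next show that the constant $D^*$ in Theorem 1 is sharp, and that density is the only obstruction.

**Theorem 2.** Let $\Delta>0$. A set $\Lambda$ is uniformly controllable for (3) if and only if $D^+(\Lambda)<D^*$.

*Proof. Sufficiency:* Choose $\sigma$ with $\pi D^+(\Lambda)<\sigma<\kappa^*$, and let $y\in\ell^\infty(\Lambda)$. By Lemma 3, $y$ extends to a bounded real sequence $f$ with spectrum in $[-\sigma,\sigma]$. Let $\chi$ be smooth, even, supported in $(-\kappa^*,\kappa^*)$, and equal to one near $[-\sigma,\sigma]$. Define

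$$
x(t)=\operatorname{Op}(\chi e^{\lambda t}r)f,\qquad t\le0 .
$$

Then $\dot x=Lx$, and the velocities at time $0$ are $\operatorname{Op}(\chi)f=f$.

We show that $x$ is bounded. Since $\operatorname{Re}\lambda$ has a minimum at $0$, we can write $\lambda(\kappa)=-j\nu\kappa+\mu(\kappa)$ with $\nu$ real and $\mu'(0)=0$. On the support of $\chi$, we have $|\mu'|\le K|\kappa|$ and $\operatorname{Re}\mu\ge c\kappa^2$. Thus $m=\chi e^{\mu t}r$ satisfies

$$
|m|\le Ke^{-c\kappa^2|t|},\qquad |m''|\le K(1+|t|+\kappa^2t^2)\,e^{-c\kappa^2|t|}.
$$

By (5) with $h=\sqrt{1+|t|}$, the kernel of $\operatorname{Op}(\chi e^{\lambda t}r)$ at $l$ is bounded by

$$
\frac{K}{h}\cdot\frac{1}{1+(l-\nu t)^2/h^2}.
$$

The sum of this expression over $l\in\mathbb Z$ is bounded uniformly in $t$. Hence $x$ and $\dot x=Lx$ are bounded.

Now let the CAV reproduce the motion of vehicle $0$ in this solution, and discard the negative indexes. This gives an element of $\mathcal B$ with $Ex=y$, and Lemma 1 applies.

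*Necessity:* Let $\Lambda$ be uniformly controllable, and put $D=D^+(\Lambda)$. We may assume $D>0$. For every integer $N>1/D$, there is $a_N\ge N$ such that

$$
|\Lambda\cap(a_N,a_N+l]|\ge(D-1/N)\,l,\qquad l=1,\dots,N .
$$

Otherwise, every $a\ge N$ would start a block of length at most $N$ and density below $D-1/N$. Placing such blocks end to end would give $|\Lambda\cap I|\le(D-1/N)|I|+2N$ for every interval $I$, which contradicts the definition of $D$.

Along a subsequence, the indicator functions of $\Lambda-a_N$ converge pointwise to that of a set $\Lambda'\subseteq\mathbb Z$. Then $|\Lambda'\cap(0,l]|\ge Dl$ for all $l\ge1$, so $D^+(\Lambda')\ge D$.

Let $y\in\ell^\infty(\Lambda')$, extended by zero to $\mathbb Z$. By Lemma 1, there are elements of $\mathcal B$ with norm at most $C\|y\|$ and with $v_i(0)=y_{i-a_N}$ on $\Lambda$. Shift their indexes by $a_N$ and apply the Arzelà–Ascoli theorem. We obtain a bounded solution $x$ of the HDV equations on $\mathbb Z\times(-\infty,0]$ with $v_i(0)=y_i$ on $\Lambda'$. Its second derivatives are uniformly bounded, so it solves $\dot x=Lx$ in $\ell^\infty$.

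For every smooth periodic $\psi$ supported outside $[-\kappa^*,\kappa^*]$, it follows that

$$
\operatorname{Op}(\psi)x(0)=\operatorname{Op}(\psi e^{TA})x(-T).
$$

By Lemma 2 and Cauchy's integral formula for $e^{TA(\kappa)}$, we have $\|\psi e^{TA}\|_{C^2}\to0$ as $T\to\infty$. Hence $x(0)$ has spectrum in $[-\kappa^*,\kappa^*]$. Since $y$ was arbitrary, Lemma 3 gives $D\le D^+(\Lambda')<D^*$. ∎

Definition 1 constrains the traffic only up to the target instant. The following result shows that this is essential for a positive density.

**Corollary 1.** Let $\Delta>0$. Suppose that $\Lambda$ is uniformly controllable for (3) by maneuvers that can be continued to all $t>0$ under the same bound $C\|y\|$. Then $D^+(\Lambda)=0$.

*Proof.* Assume that $D^+(\Lambda)>0$. The limits in Lemma 1 and in the necessity proof now give solutions that are bounded on $\mathbb Z\times\mathbb R$. For smooth $\psi$ supported in $U$,

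$$
\operatorname{Op}(\psi)x(0)=\operatorname{Op}\big(\psi e^{-T\lambda}\Pi\big)x(T)+\operatorname{Op}\big(\psi e^{T\tilde\lambda}(I-\Pi)\big)x(-T),
$$

and the right side tends to zero as $T\to\infty$. Hence $(v_i(0))$ has spectrum in $\{0,\pm\kappa^*\}$. Being bounded, it is a linear combination of $1$ and $e^{\pm j\kappa^*i}$. Thus $|\Lambda'|\le3$, which contradicts $D^+(\Lambda')>0$. ∎

**Remark 2.** Physically, the CAV can place a pattern far behind itself only by using waves that do not decay on the way. These are the waves that destabilize a ring road. The CAV seeds them, and the drivers amplify them to the required size. The amplification continues after the target instant, which explains Corollary 1.

### C. Strictly String Stable Drivers

When $\Delta<0$, only long waves survive. The next result shows that the CAV's resolution near follower $i$ is of order $\sqrt i$ vehicles.

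**Theorem 3.** Let $\Delta<0$. A set $\Lambda$ is uniformly controllable for (3) if and only if there is $\delta>0$ such that

$$
|\sqrt k-\sqrt i|\ge\delta\quad\text{for all distinct } i,k\in\Lambda. \tag{8}
$$

In particular, every uniformly controllable set has $|\Lambda_n|=O(\sqrt n)$, and the perfect squares attain this order.

*Proof.* We begin with estimates for convolution powers, of a kind familiar from the theory of difference schemes [14]. Put $\tau=(\alpha_2-\alpha_3)/\alpha_1$ and $H(\omega)=e^{j\tau\omega}G(j\omega)$. Then $H(0)=1$, $H'(0)=0$, and $H''$ is bounded. Also, $H$ has no real zeros, so $\log H=O(\omega^2)$ on $[-1,1]$. By (4), we have $|H|\le(1+c\omega^2)^{-1/2}$ on $\mathbb R$. For every integer $l$, it follows that

$$
|(H^l)'|\le K|l\omega|\,|H|^{l-2},\qquad |(H^l)''|\le K(|l|+l^2\omega^2)\,|H|^{l-2}. \tag{9}
$$

Moreover, $\int|\omega|^q|H|^{k-2}d\omega\le Kk^{-(q+1)/2}$ for $k\ge8$ and $0\le q\le3$.

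Let $g_k$ be the impulse response of $G^k$. Apply (5) with $h=\sqrt k$ and $z=t-k\tau$. The integral on its right side is $O(k^{-1/2})$ for $m=H^k$. It is $O(k^{-1})$ for $m=(G(j\omega)-1)H^k$, because $|G(j\omega)-1|\le K|\omega|$. Integrating over $t$, and enlarging $K$ to cover $k<8$, gives

$$
\|g_k\|_{L^1}\le K,\qquad \|g_{k+1}-g_k\|_{L^1}\le K/\sqrt k\qquad(k\ge1). \tag{10}
$$

Since $P_1$ is Hurwitz, every element of $\mathcal B$ has $v_k=g_k*v_0$. The spacing $s_k$ is obtained from $v_{k-1}$ through the stable filter $(s+\alpha_2-\alpha_3)/\gamma(s)$. By (10), these formulas conversely turn every bounded Lipschitz function $v_0$ into an element of $\mathcal B$.

*Necessity:* Let $i<k$ be in $\Lambda$, and take a target of norm one with $y_i=1$ and $y_k=-1$. By Lemma 1 and (10),

$$
2\le CK\sum_{l=i}^{k-1}l^{-1/2}\le 3CK(\sqrt k-\sqrt i),
$$

which gives (8).

*Sufficiency, Step 1 (one pulse for each distant target):* Fix a smooth even real function $\psi$ supported in $[-1,1]$ with $\int\psi=1$. Let $0<\varepsilon<1$ and $N\ge\max(8,\varepsilon^{-2})$, both to be chosen below. Put $\Lambda'=\Lambda\cap[N,\infty)$. For $i\in\Lambda'$ and $k\ge0$, let $h_i=\varepsilon\sqrt i\ge1$ and

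$$
w_{ki}(t)=\int h_i\,\psi(h_i\omega)\,H(\omega)^{k-i}\,e^{j\omega(t-(k-i)\tau)}\,d\omega .
$$

These functions are real, $w_{ii}(0)=1$, and $w_{ki}=g_k*w_{0i}$ for $k\ge1$.

Let $m=h_i\psi(h_i\omega)H^{k-i}$, which is supported in $|\omega|\le1/h_i$. If $k\le2i$, then $|k-i|\omega^2\le\varepsilon^{-2}$ on this support, so $|H|^{k-i-2}\le K_\varepsilon$. If $k>2i$, then $|H|^{k-i-2}\le e^{-ck\omega^2}$ there. In both cases, (9) gives $|m|\le K_\varepsilon h_i$ and $|m''|\le K_\varepsilon h_i\max(i,k)$. By (5),

$$
|w_{ki}(t)|\le\frac{K_\varepsilon}{1+(t-(k-i)\tau)^2/\max(i,k)} .
$$

The same argument applies to $\dot w_{0i}$, whose integrand has the extra factor $j\omega$. In particular, for $t\le0$,

$$
|w_{0i}(t)|+|\dot w_{0i}(t)|\le\frac{K_\varepsilon}{1+(\sqrt i-\sqrt{|t|/\tau})^2},\qquad
|w_{ki}(0)|\le\frac{K_\varepsilon}{1+(\sqrt k-\sqrt i)^2}. \tag{11}
$$

By (8) and (11), the function $v_0=\sum_{i\in\Lambda'}a_iw_{0i}$ is bounded and Lipschitz on $(-\infty,0]$ for every bounded sequence $a$. It generates an element of $\mathcal B$ with $v_k(0)=\sum_iw_{ki}(0)a_i$.

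*Step 2 (diagonal dominance):* Fix $k\in\Lambda'$ and $R\ge\delta$. By (8) and (11), the terms $|w_{ki}(0)|$ with $|\sqrt k-\sqrt i|>R$ sum to at most $K_\varepsilon/(\delta R)$.

There are at most $2R/\delta$ other indexes $i\ne k$. For these, we have $|k-i|\omega^2\le R(2\sqrt i+R)/(\varepsilon^2i)$ on the support of $m$. Hence $H^{k-i}\to1$ there, uniformly in $i$ and $k$, as $N\to\infty$. The Fourier transform of $\psi$ is bounded by $K/z^2$, and $|k-i|/h_i\ge|\sqrt k-\sqrt i|/\varepsilon$. Therefore

$$
|w_{ki}(0)|\le\frac{K\varepsilon^2}{(\sqrt k-\sqrt i)^2}+o(1),
$$

with $K$ independent of $\varepsilon$. Altogether,

$$
\sup_{k\in\Lambda'}\ \sum_{i\in\Lambda',\,i\ne k}|w_{ki}(0)|\le\frac{K\varepsilon^2}{\delta^2}+\frac{K_\varepsilon}{\delta R}+o(1)\qquad(N\to\infty).
$$

Choose $\varepsilon$, then $R$, and then $N$, so that the right side is at most $1/2$. The matrix $W=(w_{ki}(0))_{k,i\in\Lambda'}$ is then invertible by a Neumann series, and the absolute row sums of $W^{-1}$ are at most $2$. Taking $a=W^{-1}y$ defines a linear map $\mathcal R:\ell^\infty(\Lambda')\to\mathcal B$ such that $\mathcal Ry$ has final velocities $y$ on $\Lambda'$.

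*Step 3 (the remaining targets):* Let $k$ belong to the finite set $\Lambda\setminus\Lambda'$. By (11), the final velocity of vehicle $k$ in $\mathcal Ry$ has the form $\sum_{i\in\Lambda'}b_{ki}y_i$ with $\sum_i|b_{ki}|<\infty$. By the first statement of Lemma 1, the functionals

$$
\Phi_k(x)=v_k(0)-\sum_{i\in\Lambda'}b_{ki}v_i(0),\qquad k\in\Lambda\setminus\Lambda',
$$

are linearly independent on $\mathcal B$. They can thus be given arbitrary values. The element $x-\mathcal R\big((v_i(0))_{i\in\Lambda'}\big)$ has final velocities zero on $\Lambda'$ and $\Phi_k(x)$ at each $k\in\Lambda\setminus\Lambda'$. Together with Step 2, this shows that $E$ is onto, and Lemma 1 completes the proof of Theorem 3. ∎

## IV. Uniform Controllability of Nonlinear LCC Systems

For fixed $n$, controllability of the linearization implies local controllability of (2), but the neighborhood may shrink as $n$ grows. In this section, we show that densities arbitrarily close to $D^*$ are attained in a neighborhood that is independent of $n$.

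### A. Persistence of the Critical Density

We combine periodic blocks of targets, as used in multiband sampling [15], with a Lyapunov–Perron construction. The operator $L$ has no spectral gap, so smooth cutoffs replace the usual spectral projections.

**Theorem 4.** Let $F$ be twice continuously differentiable near $(s^*,0,v^*)$. The following statements hold.

1. Every set that is uniformly controllable for (2) is uniformly controllable for (3).
2. Let $\Delta>0$, and let $p,q$ be positive integers with $q\le pD^*-2$. Then the set consisting of the first $q$ vehicles in each consecutive group of $p$ followers is uniformly controllable for (2).

Consequently, for $\Delta>0$, the supremum of $D^+(\Lambda)$ over the uniformly controllable sets of (2) is $D^*$, and it is not attained.

*Proof.* For statement 1, let $y\in\ell^\infty(\Lambda)$. For large $n$, take a maneuver of (2) that reaches the restriction of $y/n$ with excursion at most $C\|y\|/n$, and multiply it by $n$. The resulting functions are uniformly bounded and Lipschitz, and they satisfy (3) up to an error $O(1/n)$. A subsequence converges to some $x\in\mathcal B$ with $Ex=y$, and Lemma 1 applies.

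For statement 2, let $\bar\Lambda=\{1,\dots,q\}+p\mathbb Z$, and extend targets by zero to $\bar\Lambda$. Write the nonlinear HDV equations on $\mathbb Z$ as $\dot x=Lx+\mathcal N(x)$. Then $\mathcal N(0)=0$, and near the origin of $\ell^\infty$,

$$
\|\mathcal N(x)-\mathcal N(x')\|\le K\max(\|x\|,\|x'\|)\,\|x-x'\|. \tag{12}
$$

For $\eta>0$, let $X_\eta$ be the Banach space of continuous functions $x:(-\infty,0]\to\ell^\infty(\mathbb Z;\mathbb R^2)$ with finite norm $\sup_te^{-\eta t}\|x(t)\|$. Let $\bar Ex=(v_i(0))_{i\in\bar\Lambda}$.

*Step 1 (interpolation by strictly growing waves):* For each $\theta$, the solutions of $p\kappa\equiv\theta\pmod{2\pi}$ are spaced by $2\pi/p$. At least $pD^*-2\ge q$ of them lie in $U$. By compactness in $\theta$, the same is true for some compact subset of $U$ that is independent of $\theta$. Let $\chi\ge0$ be smooth, even, supported in $U$, and positive on this subset.

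The restriction of the matrix $\operatorname{Op}(\chi)$ to $\bar\Lambda\times\bar\Lambda$ is a block convolution $\mathcal M$ with the smooth $q\times q$ symbol

$$
M(\theta)=\frac1p\sum_{p\kappa\equiv\theta}\chi(\kappa)\,\mathbf e(\kappa)\mathbf e(\kappa)^*,\qquad
\mathbf e(\kappa)=(e^{j\kappa},\dots,e^{jq\kappa})^T .
$$

Any $q$ vectors $\mathbf e(\kappa)$ with distinct $\kappa$ are independent, by the Vandermonde determinant. Hence $M(\theta)$ is positive definite, $M^{-1}$ is smooth, and $\mathcal M$ is invertible on $\ell^\infty(\bar\Lambda)$.

Choose $\eta>0$ with $\operatorname{Re}\lambda>\eta$ on the support of $\chi$. Extending $\mathcal M^{-1}y$ by zero to $\mathbb Z$, define

$$
(Sy)(t)=\operatorname{Op}(\chi e^{\lambda t}r)\,\mathcal M^{-1}y .
$$

Then $S:\ell^\infty(\bar\Lambda)\to X_\eta$ is bounded, $Sy$ solves $\dot x=Lx$, and $\bar ESy=y$.

*Step 2 (the forced linear equation):* Let $\zeta$ be smooth, zero on $(-\infty,4\eta/3]$ and one on $[5\eta/3,\infty)$. Put $Q=\zeta(\operatorname{Re}\lambda)\Pi$ on $(-\kappa^*,\kappa^*)$ and $Q=0$ elsewhere. This symbol is smooth, since $\operatorname{Re}\lambda(\pm\kappa^*)=0$.

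On $(-\kappa^*,\kappa^*)$, we have

$$
e^{tA}Q=e^{\lambda t}\zeta(\operatorname{Re}\lambda)\Pi,\qquad
e^{tA}(I-Q)=e^{\lambda t}\big(1-\zeta(\operatorname{Re}\lambda)\big)\Pi+e^{\tilde\lambda t}(I-\Pi).
$$

Near every other $\kappa$, we have $Q=0$ and the eigenvalues have real parts below $\eta$. There, Cauchy's formula bounds $e^{tA}$ and its first two derivatives in $\kappa$ by $Ke^{\eta t}$ for $t\ge0$. In the displayed formulas, two derivatives in $\kappa$ cost at most a factor $K(1+t^2)$. Thus

$$
\|\operatorname{Op}(e^{tA}Q)\|\le Ke^{5\eta t/4}\quad(t\le0),\qquad
\|\operatorname{Op}(e^{tA}(I-Q))\|\le Ke^{7\eta t/4}\quad(t\ge0).
$$

For $f\in X_{2\eta}$, define

$$
(Jf)(t)=\int_{-\infty}^t\operatorname{Op}\big(e^{(t-t')A}(I-Q)\big)f(t')\,dt'-\int_t^0\operatorname{Op}\big(e^{(t-t')A}Q\big)f(t')\,dt' .
$$

If $f$ has norm one, the two integrals are bounded by $Ke^{2\eta t}$ and $Ke^{5\eta t/4}$, respectively. Hence $J:X_{2\eta}\to X_\eta$ is bounded. Differentiation shows that $x=Jf$ solves $\dot x=Lx+f$.

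*Step 3 (the nonlinear equation):* Consider the map

$$
x\mapsto Sy+(I-S\bar E)\,J\mathcal N(x)
$$

on the ball of radius $2\|S\|\|y\|$ in $X_\eta$. By (12), $\mathcal N$ maps this ball into $X_{2\eta}$ with Lipschitz constant $O(\|y\|)$. There is therefore $\varepsilon_0>0$ such that the map is a contraction of the ball whenever $\|y\|\le\varepsilon_0$. Its fixed point satisfies

$$
\dot x=Lx+\mathcal N(x),\qquad \bar Ex=y,\qquad \|x(t)\|+\|\dot x(t)\|\le K\|y\|e^{\eta t}.
$$

Neither $\varepsilon_0$ nor $K$ involves $n$.

*Step 4 (starting from equilibrium):* Fix $n$ and $y\ne0$. Keep the vehicles $0,\dots,n$ of this solution, and set $u=\dot v_0$. We have

$$
2(\alpha_1-\alpha_2\alpha_3+\alpha_3^2)=\Delta+(\alpha_2-\alpha_3)^2>0 .
$$

By [3, Theorem 1], system (3) is controllable whenever $\alpha_1-\alpha_2\alpha_3+\alpha_3^2\ne0$. The inverse function theorem then shows that (2) can be steered from equilibrium to any sufficiently small state in unit time, with an excursion that tends to zero with that state. For large $T$, we can thus steer to the state of our solution at time $-T$ with excursion at most $\|y\|$, and follow the solution afterwards. This proves statement 2.

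The last claim follows from statement 1, Theorem 2, and statement 2 with $q=\lfloor pD^*\rfloor-2$ and $p\to\infty$. ∎

**Remark 3.** Theorem 4 identifies the critical density, but it does not show that every set with $D^+(\Lambda)<D^*$ is uniformly controllable for (2). The proof of Theorem 2 uses the nearly neutral waves around $\kappa=0$, which the nonlinear construction avoids.

### B. Case Study with the Optimal Velocity Model

Consider the optimal velocity model [13] with the parameters of [3], namely $F=\alpha(V(s)-v)+\beta\dot s$ with $\alpha=0.6$, $\beta=0.9$, and

$$
V(s)=15\left(1-\cos\frac{\pi(s-5)}{30}\right),\qquad 5<s<35 .
$$

Then $\alpha_1=0.6V'(s^*)$, $\alpha_2=1.5$ and $\alpha_3=0.9$, where $V'(s^*)=\frac{\pi}{30}\sqrt{v^*(30-v^*)}$. Table I evaluates (1). Its last column gives the smallest $p$ for which $\{p,2p,3p,\dots\}$ is uniformly controllable in the linearized model.

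**Table I. Critical density at different equilibrium velocities**

| $v^*$ (m/s) | $\Delta$ | $D^*$ | Smallest $p$ |
|---|---|---|---|
| 15 | 0.445 | 0.1726 | 6 |
| 10 or 20 | 0.337 | 0.1511 | 7 |
| 7 or 23 | 0.154 | 0.1033 | 10 |
| 5 or 25 | −0.035 | 0 | none |

At 15 m/s, the CAV can thus assign the velocity of every sixth follower at a cost independent of $n$, whereas the cost for every fifth follower is exponential in $n$. At 5 m/s, no period suffices, but the followers $1,4,9,16,\dots$ are uniformly controllable.

## V. Conclusions

In this paper, we have determined how much control over the velocities of identical followers remains in LCC when deviations must be bounded independently of the length of the string. In the linearized model, string unstable drivers allow exactly the sets of upper uniform density below $D^*$, the number of unstable ring-road modes per vehicle. Strictly string stable drivers allow exactly the sets with separated square roots. For string unstable drivers, the same critical density holds in the nonlinear model with small targets. The instability that creates traffic waves is thus also what lets one CAV address a positive fraction of its followers. Future directions include the marginal case $\Delta=0$, heterogeneous drivers, and the growth of the cost as the density approaches $D^*$.
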